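# Optimal Reconstruction of Step Functions by Narrow ReLU Autoencoders

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An autoencoder compresses a signal into a code and then tries to recover the signal from that code. Step functions of a fixed height are a basic test case, because one number, the position of the jump, describes each of them. Decoding that number is the difficult part. Maxcici [1] showed that a two-layer ReLU decoder needs $n$ hidden neurons to reproduce all step functions of length $n$ exactly.

This paper determines what can be achieved with far fewer neurons. Let $m$ be the width of the last hidden layer, and let the output activation be a ReLU. The encoder, the code and all earlier layers are arbitrary. Let $B$ bound the root mean square of the negative values that the output ReLU removes. We prove two results for steps of height 1, in the limit where $mB^2\to\infty$ and $n/(m\ln(mB^2))\to\infty$.

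First, the smallest possible mean squared error is

$$
(1+o(1))\,\frac{2\ln 2-1}{m\,\ln(mB^2)} .
$$

The lower bound holds at every depth, and a three-layer decoder with a linear scalar code attains it. If $B\to\infty$, however slowly, the same formula holds when every output preactivation must lie in $[-B,B]$. For comparison, a linear output layer has optimal error $(1+o(1))/(\pi^2m)$ when $1\ll m\ll n$.

Second, all autoencoders that attain this error have asymptotically the same output. Up to a difference negligible next to the error itself, entry $j$ of the reconstruction of the step at position $i$ is

$$
\max\Big(0,\;1-\tfrac12e^{\lambda(i-j)}\Big),\qquad \lambda=\frac{m\ln(mB^2)}{2n}.
$$

The slow linear approximation of a moving step is well known in model reduction [2]. Approximating a matrix by the ReLU of a low-rank matrix was proposed by Saul [3]. The recent study [4] gives exact constructions and a rank lower bound which, as its authors note, is vacuous for binary matrices.

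The closest earlier work is by Milo [5], who improves a bound of Indyk et al. [6]. He considers $N\times N$ matrices with unit diagonal, bounded entries below it, and entries of size at most $\varepsilon$ above it. For $N^{-1/2}\le\varepsilon\le(\ln N/N)^{1/2}$, he finds their smallest rank up to a constant factor. A logarithmic saving in rank already appears there, and Lemma 4.3 below is a variant of his construction.

Like [5], our lower bound follows the growth of a determinant, an argument known in online learning as the elliptical potential lemma [7]. The idea of reducing the weight of samples with high leverage comes from robust linear bandits [8]. What we add is a potential function that makes this argument exact for the error measured after the ReLU, a construction with the same constant, and the analysis of the equality case. To our knowledge, neither the constant nor the uniqueness of the output was known.

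## 2 Notations

- We write $x_+=\mathrm{ReLU}(x)=\max(x,0)$ and $x_-=(-x)_+$. These operations, and expressions such as $1-V$, act on matrices entry by entry.
- $\|\cdot\|_F$ is the Frobenius norm, $\otimes$ is the Kronecker product, and $\sigma_1\ge\sigma_2\ge\dots$ are singular values. We use Weyl's inequality $\sigma_{j+k-1}(P+P')\le\sigma_j(P)+\sigma_k(P')$.
- $T_J$ is the $J\times J$ matrix with ones strictly below the diagonal and zeros elsewhere. Its nonzero singular values are $1/\big(2\sin\frac{(2k-1)\pi}{4J-2}\big)$ for $1\le k<J$. Hence $\sigma_k(T_J)\le J/k$.
- We set
$$L=\ln(mB^2),\qquad S=\frac{mL}{2},\qquad \kappa=\ln2-\frac12 .$$
The error announced above is $\kappa/S$.
- Limits are taken along an arbitrary sequence of triples $(n,m,B)$ such that
$$L\to\infty\quad\text{and}\quad n/S\to\infty. \tag{1}$$
Either $m$ or $B$ may stay fixed, and $B$ may tend to 0. In all cases $S\to\infty$ and $m=o(S)$.
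- The limiting profile is $\varphi(\tau)=(1-e^\tau/2)_+$. Direct integration gives
$$\int_0^{\ln2}\varphi=\kappa,\qquad \int_{-\infty}^0(1-\varphi)^2+\int_0^{\infty}\varphi^2=\frac18+\Big(\ln 2-\frac58\Big)=\kappa. \tag{2}$$

## 3 Data

We use the dataset of [1] with height 1. Other heights follow by scaling.

**Definition 3.1 (Step functions).** *The data matrix $X$ has $n+1$ rows and $n$ columns, with $X_{ij}=1$ if $i\le j$ and $X_{ij}=0$ otherwise. Row $i$ is the step at position $i$. The error of an output matrix $Y$ is*

$$\mathrm{MSE}=\frac{\|Y-X\|_F^2}{n(n+1)}.$$

The nonzero singular values of $X$ are those of $T_{n+1}$. The value $1/(\pi^2m)$ quoted for a linear output layer follows from them by the Eckart–Young theorem.

## 4 Architecture

Only the last layer is constrained.

**Definition 4.1 (Width and bounds).** *An autoencoder has width $m$ if its output on the dataset is*

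$$Y=U_+,\qquad U=AW^T+\mathbf 1\mathbf b^T,$$

*where $A\in\mathbb R^{(n+1)\times m}$ holds the inputs of the last layer, $W\in\mathbb R^{n\times m}$ and $\mathbf b\in\mathbb R^n$. It is $B$-bounded on average if*

$$\frac1{n(n+1)}\sum_{i,j}(U_{ij})_-^2\le B^2,$$

*and uniformly $B$-bounded if $|U_{ij}|\le B$ for all $i,j$.*

The second bound implies the first. Both concern preactivations, not individual weights. We will mostly work with $V=1-U$, for which $1-Y=\min(V,1)$.

### 4.1 Encoder and Hidden Layers

We first reduce the construction of an autoencoder to the construction of a matrix.

**Lemma 4.1.** *If $V\in\mathbb R^{(n+1)\times n}$ has rank at most $m$, then $U=1-V$ is the output preactivation of a ReLU autoencoder with scalar code $z^{(i)}=i$ and two hidden decoder layers, of widths $n$ and $m$.*

*Proof.* The encoder computes $z^{(i)}=n+1-\sum_jX_{ij}=i$, as in [1]. Write $V=PW^T$, where $P$ has $m$ columns. The functions $1,(z-1)_+,\dots,(z-n)_+$ form a basis of the functions on $\{1,\dots,n+1\}$. The second hidden layer can therefore have preactivation $P+c$ for any constant $c$. For large $c$ its ReLU has no effect. The output layer uses the weights $-W$, and its bias cancels $c$ and adds 1. $\square$

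For a square matrix $V$, put

$$\mathcal E(V)=\sum_{i\le j}V_{ij}^2+\sum_{i>j}(1-V_{ij})_+^2 .$$

If $V$ has size at least $n+1$, its upper left $(n+1)\times n$ corner gives an autoencoder with $\|Y-X\|_F^2\le\mathcal E(V)$.

### 4.2 Two Layers Decoder

The first construction divides the positions into intervals and uses one exponential on each. Take integers $J,d\ge1$ and a real $\beta>0$, and put $h=Jd$ and $\mu=\beta/d$. Define an $h\times h$ matrix $M$ as follows. For a column $j$ with $(k-1)d<j\le kd$,

$$
M_{ij}=\begin{cases}0,& i\le(k-1)d,\\ \frac12e^{\mu(i-j)},&(k-1)d<i\le kd,\\ e^{\mu(kd-j)},& i>kd.\end{cases} \tag{3}
$$

**Lemma 4.2.** *The matrix $M$ has rank $J$, its entries lie in $[0,e^\beta]$, and $\mathcal E(M)\le h(\frac14+\frac\kappa\mu)$. In its singular value decomposition $M=\sum_{k=1}^J\sigma_k\mathbf u_k\mathbf v_k^T$, we have $\sigma_k\le2de^\beta J/k$. Every entry of $\sigma_k\mathbf u_k\mathbf v_k^T$ has absolute value at most $e^{2\beta}\sqrt J$.*

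*Proof.* The columns in interval $k$ are $e^{\mu(kd-j)}\mathbf a_k$. Here $\mathbf a_k$ equals 0 before the interval, $\frac12e^{\mu(i-kd)}$ on it, and 1 after it. The $\mathbf a_k$ are independent, so the rank is $J$. The range of the entries is read from (3).

Entries in the third case of (3) are at least 1 and contribute nothing to $\mathcal E$. Each column thus contributes at most

$$\sum_{l\ge0}\tfrac14e^{-2\mu l}+\sum_{l\ge1}\varphi(\mu l)^2\le\frac14+\frac\kappa\mu,$$

by comparison with the integrals in (2).

Next, $M=I_J\otimes M_0+T_J\otimes M_1$, where $M_0$ and $M_1$ are $d\times d$ matrices of operator norm at most $de^\beta$, and $M_1$ has rank one. Weyl's inequality gives $\sigma_k\le de^\beta(1+J/k)\le 2de^\beta J/k$.

Finally, $\mathbf v_k$ lies in the row space of $M$, so on each interval it is a multiple of $j\mapsto e^{-\mu j}$. As it is a unit vector, its entries are at most $e^\beta/\sqrt d$ in absolute value. Those of $\sigma_k\mathbf u_k=M\mathbf v_k$ are at most $e^\beta\sqrt h$. $\square$

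The matrix $M$ needs only the two-layer decoder of [1], with an output bias. Use the code $z^{(i)}=k-1+\frac12e^{\mu(i-kd)}$ on interval $k$. An affine encoder can produce it, because the rows of $X$ are affinely independent. Then $\mathbf a_k=(z-k+1)_+-(z-k)_+$ and $(z-J)_+=0$, so $J$ hidden neurons suffice.

### 4.3 Three Layers Decoder

Taking $J=m$ and $\beta=\ln B$ gives an error close to $\kappa/(m\ln B)$. To replace $\ln B$ by $\ln(B\sqrt m)$, we let many copies of $M$ share the same neurons. The tool is a diagonally rescaled Gram matrix, as in [5, Proposition 4.1]. We use the classical quadratic-phase bases, which exist in every complex dimension.

**Lemma 4.3.** *Let $N,p\ge1$ be integers and $0<q\le\frac12$. There is a real $N\times N$ matrix $K$ of rank at most $2p$, with unit diagonal, such that*

$$\sum_{a<a'}K_{aa'}^2\le2q^2\ \text{ for each }a',\qquad |K_{aa'}|\le q^{-N/(2p)}\,\frac{\sqrt N}{p}\ \text{ for }a\ne a'.$$

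*Proof.* For each integer $l\ge0$, consider the $p$ vectors

$$\big(p^{-1/2}e^{2\pi\mathrm i(lx^2+cx)/p}\big)_{x\bmod p},\qquad c=0,\dots,p-1 .$$

They form an orthonormal basis of $\mathbb C^p$. Together with their multiples by $\mathrm i$, they form a real orthonormal basis $\mathcal B_l$ of $\mathbb R^{2p}$. For $l\ne0$, expanding the square gives

$$\Big|\sum_{x\bmod p}e^{2\pi \mathrm i(lx^2+cx)/p}\Big|^2\le p\cdot\#\{u\bmod p:2lu\equiv0\}\le2|l|p .$$

So for $l\ne l'$, inner products between $\mathcal B_l$ and $\mathcal B_{l'}$ are at most $\sqrt{2|l-l'|/p}$ in absolute value.

List $\mathcal B_0,\mathcal B_1,\dots$ in order and keep the first $N$ vectors $\mathbf x_1,\dots,\mathbf x_N$. Let $l(a)<N/(2p)$ be the index of the basis from which $\mathbf x_a$ is taken, and set

$$K_{aa'}=q^{\,l(a')-l(a)}\langle\mathbf x_a,\mathbf x_{a'}\rangle .$$

The rank, the diagonal and the entrywise bound follow. In column $a'$, the other vectors of the same basis contribute zero. By Parseval's identity, each earlier basis $\mathcal B_l$ contributes $q^{2(l(a')-l)}$ to the sum of squares. The total is at most $q^2/(1-q^2)\le2q^2$. $\square$

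**Proposition 4.4.** *Under (1), there are autoencoders of width $m$, of the form in Lemma 4.1, that are $B$-bounded on average and have $\mathrm{MSE}\le(1+o(1))\kappa/S$. If also $B\to\infty$, they can be taken uniformly $B$-bounded.*

*Proof.* Fix $0<\varepsilon<\frac18$. It suffices to reach the error

$$(1+o(1))\frac{\kappa+2\varepsilon}{(1-4\varepsilon)S}, \tag{4}$$

and then let $\varepsilon$ decrease slowly to 0. We split the sequence of parameters into two cases.

**Case 1: $\ln m\le\varepsilon L$.** Here $\ln B\ge(1-\varepsilon)L/2$. Take $V=M$ with $J=m$, $d=\lceil(n+1)/m\rceil$ and $\beta=\ln B$. Then $|U_{ij}|\le B$, $h\sim n$ and $\mu\ge(1-\varepsilon-o(1))S/n$. Since $1/n=o(1/S)$, Lemma 4.2 gives (4).

**Case 2: $\ln m>\varepsilon L$.** Fix a constant $\beta\ge1$ with $1+\ln(2\beta)\le\varepsilon\beta$, and set

$$N=\lceil\varepsilon m\rceil,\qquad J=\Big\lfloor\frac{(1-4\varepsilon)S}{\beta N}\Big\rfloor,\qquad d=\Big\lceil\frac{n+1}{NJ}\Big\rceil .$$

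Then $J\to\infty$, $J=O(L)$, $n+1\le Nh\sim n$ and $\mu\sim(1-4\varepsilon)S/n$. For $1\le k\le J$, put

$$q_k=\frac{k\,e^{-\beta}}{2\beta J},\qquad \gamma_k=\ln\frac1{q_k}\ge1,\qquad p_k=\Big\lceil\frac{N\gamma_k}{(1-\varepsilon)L}\Big\rceil .$$

Let $K_k$ be the matrix of Lemma 4.3 for $(N,p_k,q_k)$. With the singular value decomposition of $M$, define

$$Z=\sum_{k=1}^JK_k\otimes\sigma_k\mathbf u_k\mathbf v_k^T .$$

The $N$ diagonal blocks of $Z$ equal $M$. The off-diagonal entries of $K_k$ have absolute value at most

$$e^{(1-\varepsilon)L/2}\frac L{\sqrt N}\le\frac{BLe^{-\varepsilon L/2}}{\sqrt\varepsilon},$$

because $e^{L/2}=B\sqrt m$. By Lemma 4.2, the entries of $Z$ outside the diagonal blocks are therefore bounded in absolute value by

$$H=J^{3/2}e^{2\beta}\,\frac{BLe^{-\varepsilon L/2}}{\sqrt\varepsilon}=o(B).$$

We take

$$V=Z+(1+H)\,T_N\otimes\mathbf 1\mathbf 1^T$$

and check its rank, its error and its size.

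*Rank.* Since $J!\ge(J/e)^J$, we have $\sum_k\gamma_k\le J(\beta+\ln(2\beta)+1)\le(1+\varepsilon)\beta J$. Hence

$$\operatorname{rank}V\le N+\sum_k2p_k\le N+2J+\frac{(1+\varepsilon)(1-4\varepsilon)}{1-\varepsilon}\,m\le(1-\varepsilon)m+2J+1 .$$

This is eventually at most $m$, because $m>e^{\varepsilon L}$ and $J=O(L)$.

*Error.* Below the diagonal blocks, $V\ge1$ and there is no error. Above them, we use the orthonormality of the matrices $\mathbf u_k\mathbf v_k^T$ and the bound $q_k\sigma_k\le1/\mu$. These blocks contribute at most

$$N\sum_k2q_k^2\sigma_k^2\le\frac{2NJ}{\mu^2}=\frac{2Nh}{\beta\mu}\le\frac{2\varepsilon Nh}{\mu}.$$

Adding the diagonal blocks gives $\mathcal E(V)\le Nh\big(\frac14+\frac{\kappa+2\varepsilon}\mu\big)$, which yields (4).

*Size.* The entries of $U=1-V$ lie in $[1-e^\beta,1]$ on the diagonal blocks and in $[-2H,1+H]$ elsewhere. If $B\to\infty$, they eventually lie in $[-B,B]$. In general, each row has at most $h$ entries in a diagonal block, so the mean square of $U_-$ is at most

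$$4H^2+e^{2\beta}h/n=o(B^2)+O(1/m)=o(B^2). \qquad\square$$

### 4.4 Decoder of Any Depth

We now show that no architecture does better. Throughout this section we consider a sequence of autoencoders of width $m$ that are $B$-bounded on average.

Discard the last sample and divide $[0,S]$ into $n$ equal cells. For $t$ in cell $i$ and $s$ in cell $j$, put $V(t,s)=1-U_{ij}$. Define

$$f_s(t)=V(t,s),\qquad R(t,s)=\min(V(t,s),1)-\mathbb 1_{t>s},\qquad\Lambda=\iint_{[0,S]^2}R^2 .$$

The indicators $\mathbb 1_{t>s}$ and $\mathbb 1_{i>j}$ differ on a set of area $S^2/(2n)=o(S)$. If $X'$ and $Y'$ denote the first $n$ rows of $X$ and $Y$, it follows that

$$\sqrt\Lambda=\frac Sn\|Y'-X'\|_F+o(\sqrt S). \tag{5}$$

Our goal is $\Lambda\ge(\kappa-o(1))S$. Since $\kappa<1$, we may assume $\Lambda\le S$.

All the functions $f_s$ belong to the space $\mathcal H\subset L^2[0,S]$ spanned by the constant function and the $m$ columns of $A$, viewed as functions of $t$. Let $r\le m+1$ be its dimension. The next lemma is the only place where the width and the bound $B$ are used.

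**Lemma 4.5.** *There is a positive definite quadratic form $Q_0$ on $\mathcal H$ such that*

$$\int_0^S\min\big(1,Q_0(f_s)\big)\,ds=o(S),\qquad \ln\frac{\det(Q_0+\|\cdot\|_{L^2}^2)}{\det Q_0}\le(2+o(1))S .$$

*Proof.* View $V=\mathbb 1_{t>s}+R+(V-1)_+$ as the kernel of an integral operator. The first term is the Volterra operator, whose singular values are $2S/((2j-1)\pi)\le S/j$. The other two have total Hilbert–Schmidt norm at most $\sqrt S+\sqrt2SB$. This is at most $3SB$, because $SB^2=Le^L/2\ge1$ eventually. Weyl's inequality with both indices equal to $\lceil k/2\rceil$ gives, for $k\le m$,

$$\sigma_k(V)\le\frac{2S}k+\frac{3\sqrt2\,SB}{\sqrt k}\le\frac{7Se^{L/2}}k .$$

Thus $\sigma_k(V)\le\rho_k$ for all $k$, where $\rho_k=7Se^{L/2}/\min(k,m)$.

Complete the left singular functions of $V$, in order, to an orthonormal basis $\psi_1,\dots,\psi_r$ of $\mathcal H$. Since $\Lambda\le S$, there is $t_0\in[0,\sqrt S]$ with $\int R(t_0,s)^2ds\le\sqrt S$. Set

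$$Q_0(f)=f(t_0)^2+\sum_{k=1}^r\frac{\langle f,\psi_k\rangle^2}{\rho_k^2}.$$

For $s>t_0$ we have $\min(1,f_s(t_0)^2)\le R(t_0,s)^2$. Also $\int\langle f_s,\psi_k\rangle^2ds=\sigma_k(V)^2$. The first quantity in the lemma is therefore at most $2\sqrt S+m+1=o(S)$.

Let $\nu_1\ge\dots\ge\nu_r$ be the eigenvalues of $\|\cdot\|_{L^2}^2$ relative to $Q_0$. The min-max principle, applied to the span of $\psi_k,\dots,\psi_r$, gives $\nu_k\le\rho_k^2$. Testing on the constant function gives $\nu_r\le S$. Using $r-1\le m$ and $m!\ge(m/e)^m$, the second quantity is

$$\sum_{k=1}^r\ln(1+\nu_k)\le\ln(1+S)+\sum_{k=1}^m\ln(1+\rho_k^2)\le\ln(1+S)+m\big(L+2\ln L+O(1)\big).$$

The right side equals $(2+o(1))S$. $\square$

We next add the samples to $Q_0$ in order of position, while limiting the influence of each. Fix a basis of $\mathcal H$. Let $\mathbf a(t)\neq0$ be the vector of its values at $t$, and let $G(0)$ be the matrix of $Q_0$. Solve

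$$G'=\omega\,\mathbf a\mathbf a^T,\qquad\omega=\min\Big(1,\frac4{\mathbf a^TG^{-1}\mathbf a}\Big).$$

On each cell the right side is bounded and locally Lipschitz in $G$, and $G$ only increases. The solution therefore exists on $[0,S]$. The matrix $G(t)$ represents the form

$$Q_t(f)=Q_0(f)+\int_0^t\omega f^2 .$$

Put $\ell=\omega\,\mathbf a^TG^{-1}\mathbf a$ and $F_s(t)=Q_t(f_s)$. The definition of $\omega$ and the Cauchy–Schwarz inequality give

$$0\le\ell\le4,\qquad\omega=1\text{ wherever }\ell<4,\qquad F_s'=\omega f_s^2\le\ell F_s. \tag{6}$$

Moreover $\ell=(\ln\det G)'$ and $\omega\le1$, so Lemma 4.5 gives

$$\int_0^S\ell\le(2+o(1))S. \tag{7}$$

The single function $\ell$ thus limits how fast every $f_s$ can rise from 0 to 1. The next two lemmas compute the exact cost of this limit.

**Lemma 4.6.** *Let $0<y<\frac12$, $0\le\ell\le4$, $F\ge0$ and $f\in\mathbb R$. Assume that $f^2\le\ell F$ if $\ell<4$. Put*

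$$\xi=\min\Big(1,\frac{2yF}{(1-y)^2}\Big),\qquad\zeta=\frac{y\ell}2,\qquad D=(1-f)_+^2+\xi+\zeta-\xi\zeta-2y .$$

*Then $D\ge0$. If $D\to0$ along a sequence with $\ell<4$ and $y\to y_0\in(0,\frac12)$, then*

$$\ell\to2,\qquad f\to1-y_0,\qquad F\to(1-y_0)^2/2 .$$

*Proof.* If $\xi=1$, then $D\ge1-2y>0$. If $\ell=4$, then $D\ge\xi(1-2y)\ge0$.

In the remaining case, put $v=\sqrt{\xi\zeta}\in[0,1]$ and $c=(1-y)/y$. The assumption gives $f\le\sqrt{\ell F}=cv$. We have

$$D=\big[(1-f)_+^2-(1-cv)_+^2\big]+(\sqrt\xi-\sqrt\zeta)^2+g(v),$$

where $g(v)=(1-cv)_+^2+2v-v^2-2y$. The first two terms are nonnegative. On $[0,1/c]$, expanding gives

$$g(v)=(1-2y)(v/y-1)^2 .$$

On $[1/c,1]$, the function $g$ is increasing. As $y<1/c$, we conclude that $g\ge0$ and that its only zero is $v=y$. Hence $D\ge 0$.

For the last claim, $\xi<1$ eventually, and all three terms tend to 0. The third gives $v\to y_0$. The second then gives $\xi,\zeta\to y_0$, which are the claims on $F$ and $\ell$. The first gives $(1-f)_+\to y_0$. $\square$

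For $0<\tau<\ln2$, let $D(s,\tau)$ be the value of $D$ at

$$y=\varphi(\tau),\qquad\ell=\ell(s+\tau),\qquad F=F_s(s+\tau),\qquad f=f_s(s+\tau).$$

The assumptions of Lemma 4.6 hold by (6).

**Lemma 4.7.** *For every $s\in[0,S-\ln2]$,*

$$\int_0^SR(t,s)^2dt+\frac12\int_0^{\ln2}\varphi(\tau)\,\ell(s+\tau)\,d\tau\ \ge\ 2\kappa-F_s(0)+\int_0^{\ln2}D(s,\tau)\,d\tau .$$

*Proof.* Write $F=F_s$ and $f=f_s$. Let $\chi(x)=x$ for $0\le x\le1$ and $\chi(x)=1+\ln x$ for $x\ge1$. This function is $C^1$, and

$$x\chi'(x)=\min(1,x)\le\chi(x)\le x .$$

*Before the jump.* For $t<s$, (6) gives

$$\frac d{dt}\,\frac{\chi(4F)}4=\chi'(4F)F'\le\min\Big(f^2,\frac\ell4\Big)\le\min(f^2,1)\le R(t,s)^2 .$$

Therefore

$$\frac{\chi(4F(s))}4\le F(0)+\int_0^sR(t,s)^2dt. \tag{8}$$

*After the jump.* For $0\le\tau\le\ln2$, let $y=\varphi(\tau)$ and define

$$\Psi(\tau,F)=\frac y2\,\chi(x),\qquad x=\frac{2yF}{(1-y)^2}.$$

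Then $\Psi(0,F)=\chi(4F)/4$ and $\Psi(\ln2,F)=0$. For $0<\tau<\ln 2$ we have $y'=-(1-y)$, so $\partial_\tau x=-x(1+y)/y$. With $\xi=\min(1,x)$, this gives

$$\partial_\tau\Psi=-\frac{1-y}2\chi(x)-\frac{1+y}2\xi\le-\xi,\qquad F\,\partial_F\Psi=\frac y2\,\xi .$$

Since $\partial_F\Psi\ge0$ and $F'\le\ell F$, we obtain

$$\frac d{d\tau}\Psi\big(\tau,F(s+\tau)\big)\le-\xi+\xi\zeta=(1-f)_+^2+\frac{y\ell}2-2y-D(s,\tau).$$

Here $(1-f)_+^2=R(s+\tau,s)^2$. Integrate over $[0,\ln2]$, use $\int_0^{\ln 2}2\varphi=2\kappa$, and add (8). $\square$

**Proposition 4.8.** *Under (1), every sequence of autoencoders of width $m$ that are $B$-bounded on average has $\mathrm{MSE}\ge(1-o(1))\kappa/S$.*

*Proof.* Let $\Gamma$ be the set of $s\in[0,S-\ln2]$ with $F_s(0)\le1$. By Lemma 4.5, it has measure $S-o(S)$, and $\int_\Gamma F_s(0)\,ds=o(S)$.

Integrate Lemma 4.7 over $\Gamma$. By (2) and (7), the term containing $\ell$ contributes at most $\frac\kappa2\int_0^S\ell\le(\kappa+o(1))S$. Hence

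$$\Lambda\ge\kappa S-o(S)+\int_\Gamma\int_0^{\ln2}D(s,\tau)\,d\tau\,ds. \tag{9}$$

Since $D\ge0$, the result follows from (5). $\square$

Propositions 4.4 and 4.8 together give the first main result.

**Corollary 4.8.1.** *Under (1), the infimum of the MSE over autoencoders of width $m$ that are $B$-bounded on average is*

$$(1+o(1))\frac{2\ln2-1}{m\ln(mB^2)} .$$

*If also $B\to\infty$, the same holds for uniformly $B$-bounded autoencoders.*

For example, fix $B>0$ and let a target error $\eta$ tend to 0 with $n\eta\to\infty$. The optimal error is nonincreasing in $m$, so the corollary can be inverted. Under the average bound, the least width that reaches error $\eta$ is asymptotic to $(2\ln2-1)/(\eta\ln(1/\eta))$.

### 4.5 Set of Optimal Solutions

It was observed in [1] that infinitely many codes and weights give a perfect reconstruction. Narrow autoencoders also have much internal freedom, as Sections 4.2 and 4.3 show. Their outputs, however, are determined by the equality case of (9).

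**Proposition 4.9.** *Under (1), consider autoencoders of width $m$ that are $B$-bounded on average and have $\mathrm{MSE}\le(1+o(1))\kappa/S$. Let $Y^*_{ij}=\varphi\big(S(i-j)/n\big)$. Then*

$$\|Y-Y^*\|_F=o\big(\|Y-X\|_F\big).$$

*Proof.* By (5), $\Lambda\le(\kappa+o(1))S$, so all of Section 4.4 applies.

Let $I$ be a bounded interval. We say that a function of $(s,\tau)$ *vanishes on $I$* if, for every $\eta>0$, the subset of $[0,S]\times I$ where it is undefined or exceeds $\eta$ in absolute value has measure $o(S)$. By (9), $D$ vanishes on $(0,\ln2)$.

*Step 1: the profile for $\tau>0$.* By compactness, the last claim of Lemma 4.6 is uniform for $\tau$ in a compact subinterval of $(0,\ln2)$. So $(\ell-2)\mathbb 1_{\ell<4}$, evaluated at $s+\tau$, vanishes on $(0,\ln2)$. This function is bounded and depends only on $s+\tau$. Hence $\int_{\{\ell<4\}}|\ell-2|=o(S)$, and

$$\int_0^S\ell=2S+2\,|\{\ell=4\}|+o(S).$$

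By (7), the set $\{\ell=4\}$ has measure $o(S)$. In particular, $\omega=1$ outside a set of measure $o(S)$. Lemma 4.6 now shows that

$$\ell(s+\tau)-2,\qquad f_s(s+\tau)-\tfrac12e^\tau,\qquad F_s(s+\tau)-\tfrac18e^{2\tau} \tag{10}$$

all vanish on $(0,\ln2)$.

*Step 2: the profile for $\tau<0$.* Let $k_t\in\mathcal H$ have coefficient vector $G(t)^{-1}\mathbf a(t)$. Wherever $\omega(t)=1$, we have for all $c\in\mathbb R$

$$Q_t(f_s-c\,k_t)=F_s(t)-2cf_s(t)+c^2\ell(t).$$

Take $t=s+\tau$ and $c=e^\tau/4$. Since $\frac18-\frac14+\frac18=0$, (10) shows that $Q_t(f_s-\frac14e^\tau k_t)$ vanishes on $(0,\ln2)$.

Put $\delta=\frac13$, so that $2\delta<\ln2$. Apply this fact at $(s,\tau)$ and at $(s-\delta,\tau+\delta)$, which have the same $t$. The triangle inequality for $\sqrt{Q_t}$ shows that $Q_t(f_s-e^{-\delta}f_{s-\delta})$ vanishes on $(0,\delta)$. This quantity is at least

$$\int_0^s\omega\,\big(f_s-e^{-\delta}f_{s-\delta}\big)^2 .$$

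Recall that $\omega=1$ outside a set of measure $o(S)$. By Chebyshev's inequality,

$$f_s(s+\tau)-e^{-\delta}f_{s-\delta}(s+\tau) \tag{11}$$

vanishes on every bounded interval of negative $\tau$.

Suppose that $f_s(s+\tau)-\frac12e^\tau$ vanishes on $(-l\delta,\ln2)$, as it does for $l=0$. Apply this at $(s-\delta,\tau+\delta)$ and use (11). We find that it also vanishes on $(-(l+1)\delta,0)$. By induction, it vanishes on $(-K,\ln2)$ for every fixed $K$.

*Step 3: convergence in mean square.* Let $R^*(\tau)=1-\varphi(\tau)-\mathbb 1_{\tau>0}$. It is zero for $\tau\ge\ln2$, and $\int(R^*)^2=\kappa$ by (2). Extend $R$ by zero outside $[0,S]^2$. We have shown that $R(s+\tau,s)-R^*(\tau)$ vanishes on every $(-K,\ln2)$. Its squared $L^2$ norm on $[0,S]\times\mathbb R$ is $O(S)$.

Apply Cauchy–Schwarz on the exceptional sets and on the tail $\tau<-K$, and then let $K\to\infty$. This gives

$$\int_0^S\!\!\int_{\mathbb R}\big(R(s+\tau,s)-R^*(\tau)\big)R^*(\tau)\,d\tau\,ds=o(S).$$

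Consequently

$$\int_0^S\!\!\int_{\mathbb R}\big(R(s+\tau,s)-R^*(\tau)\big)^2d\tau\,ds=\Lambda-\kappa S+o(S)=o(S).$$

On cell $(i,j)$ we have $R(t,s)-R^*(t-s)=\varphi(t-s)-Y_{ij}$. Since $|\varphi'(\tau)|\le2e^{-|\tau|}$ almost everywhere, we also have

$$|\varphi(t-s)-Y^*_{ij}|=O(S/n)\,e^{-|t-s|},$$

whose square has integral $o(S)$. Each cell has area $(S/n)^2$, so the first $n$ rows contribute $o(n^2/S)$ to $\|Y-Y^*\|_F^2$.

It remains to treat the last row, where $X$ is zero. By (5), (9) and the hypothesis, both $\|Y'-X'\|_F^2$ and $\|Y-X\|_F^2$ equal $(\kappa+o(1))n^2/S$. The last row of $Y$ thus has squared norm $o(n^2/S)$. That of $Y^*$ has squared norm at most $n=o(n^2/S)$. $\square$

### 4.6 Conclusion

Exact reconstruction of step functions by the decoder of [1] takes $n$ hidden neurons. In the range (1), and with the clipped values bounded on average by $B$, a last hidden layer of $m$ neurons has asymptotically optimal error $(2\ln2-1)/(m\ln(mB^2))$. Three decoder layers attain it, and two suffice when $\ln m=o(\ln B)$. Neither more depth nor a larger code improves the constant. Every asymptotically optimal autoencoder replaces the jump by the same one-sided exponential edge.

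These results are asymptotic and concern the best possible parameters, not those found by training. Under a uniform bound $B$ that stays fixed, our lower bound still applies, but we have not determined the optimal constant.
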